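\documentclass[pra,notitlepage,amsmath,amssymb]{revtex4}

\usepackage{hyperref}

\def\R{\operatorname{Re}}
\def\I{\operatorname{Im}}
\def\tr{\operatorname{tr}}
\def\bbC{{\mathbb C}}
\def\bbZ{{\mathbb Z}}

\begin{document}

\title[Counting particles at fractional filling\ldots]{Counting particles at fractional filling:
sharp Fisher--Hartwig bounds for stationary strongly Rayleigh chains
and multiband free fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the number $Q_N$ of particles in $N$ consecutive cells of a
translation-invariant one-dimensional system whose mean filling $\rho$ is not
an integer. Suppose that the occupation numbers are strongly Rayleigh, a form
of negative dependence shared by all number-conserving free-fermion states and
by many non-determinantal processes. We prove that the variance of $Q_N$ is
then at least $(\pi^{-2}-o(1))\ln N$, and that
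$|\langle e^{2\pi i\kappa Q_N}\rangle|\le N^{-2\kappa^2+o(1)}$ for real
$|\kappa|\le 1/2$. The one-band Fermi sea attains both bounds. The proof uses
no determinantal formula: periodicity in $\kappa$ forces a switching of
Fisher--Hartwig branches, and we count the zeros that the switching requires.
For translation-invariant number-conserving free fermions with any number of
bands, we also prove an exact version. At every $N$, the Fermi sea with the
same fractional filling minimizes the exponential moments of $Q_N-\rho N$, the
variance, and the von Neumann entropy of the block.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and motivation}
\label{sec:motivation}

The counting statistics of a one-dimensional gas is encoded in the function
\begin{equation}
\chi_N(\kappa)=\langle e^{2\pi i\kappa Q_N}\rangle\, ,
\label{chi-def}
\end{equation}
where $Q_N$ is the number of particles in $N$ consecutive cells. The best
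understood example is the Fermi sea, in which lattice fermions of a single band
fill the wave vectors $|k|<k_F=\pi\rho$, with $0<\rho<1$. Here $\chi_N$ is a
Toeplitz determinant, and the Fisher--Hartwig formula \cite{DIK,AIQ} gives
\begin{equation}
\chi_N(\kappa)\sim {\rm const}\cdot e^{2\pi i\kappa\rho N}\, N^{-2\kappa^2}\, ,
\qquad |\R\kappa|<1/2\, .
\label{FH}
\end{equation}
In particular, the variance of $Q_N$ grows as $\pi^{-2}\ln N$.

Since $Q_N$ is an integer, $\chi_N$ has period one in $\kappa$. The right-hand
side of Eq.~(\ref{FH}) does not, so it must give way to a shifted copy of itself
at $\R\kappa=1/2$. Ivanov, Abanov, and Cheianov \cite{IAC}, extending
Refs.~\onlinecite{KKMST,Kozlowski,AIQ}, conjectured that in the continuum limit
the complete asymptotic expansion is the sum of all the shifted branches, and
they checked this to fifteenth order. Fourier expansions of this kind for the
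Painlev\'e V tau function have since been derived from conformal blocks
\cite{NN}. Haldane's theory \cite{Haldane} predicts the same structure in every
Luttinger liquid, with $\kappa^2$ replaced by $K\kappa^2$, where $K$ is the
Luttinger parameter. Recent rigorous progress in that direction
\cite{CMNN,Assiotis} relies on the solvability of the $\beta$-ensembles.

The reason for the switching, however, has nothing to do with solvability. It
is the mismatch between an integer charge and a fractional density, which also
underlies the Lieb--Schultz--Mattis theorem \cite{LSM,YOA}. One may therefore
ask how much of Eq.~(\ref{FH}) is forced by this mismatch. Aizenman, Goldstein,
and Lebowitz \cite{AGL} gave a qualitative answer: bounded fluctuations imply a
periodic structure. For one band of free fermions, logarithmic lower bounds on
the variance and the entropy follow from the explicit two-point function
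\cite{Soshnikov,FHM}. Also for one band, Abreu and Speckbacher \cite{AS}
recently settled the Donoho--Stark conjecture. In the present language, they
proved that an interval of filled momenta maximizes the largest eigenvalue of
the correlation matrix at a given density.

In this work we show that the exponent in Eq.~(\ref{FH}) is extremal among all
stationary strongly Rayleigh processes \cite{BBL} with non-integer filling.
Thus a Luttinger liquid in this class must have $K\ge1$. The idea is taken
from the branch picture of Ref.~\onlinecite{IAC}. Negative dependence makes
$\ln\chi_N$ concave in $N$ for imaginary $\kappa$, which limits the relative
size of an oscillating branch to about $N^{-2}$. Yet this branch must take over
at $\R\kappa=1/2$. Such a rapid exchange of dominance requires many zeros of
$\chi_N$, and these zeros produce the fluctuations.

A second argument gives more for free fermions. For any number of bands, the
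Fermi sea minimizes the centered exponential moments and the entropy at each
finite $N$, with no error term.

\section{Formulation of the problem}
\label{sec:formulation}

Let $X_j$, $j\in\bbZ$, be a stationary sequence of non-negative integer random
variables with all exponential moments finite. We regard $X_j$ as the number of
particles in the cell $j$ and put
\begin{equation}
\rho=\langle X_1\rangle\, ,\qquad Q_N=X_1+\ldots+X_N\, ,\qquad
V_N=\langle (Q_N-\rho N)^2\rangle\, ,
\end{equation}
with $Q_0=0$. It is convenient to use the variable $t=2\pi i\kappa=s+i\tau$,
where $s$ and $\tau$ are real, and to remove the mean:
\begin{equation}
g_N(t)=\langle e^{t(Q_N-\rho N)}\rangle\, ,\qquad u_N(s)=\ln g_N(s)\, .
\end{equation}
The function $g_N$ is entire, and the periodicity of $\chi_N$ takes the form
\begin{equation}
g_N(t+2\pi i)=e^{-2\pi i\rho N}g_N(t)\, .
\label{periodicity}
\end{equation}

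We shall use two properties.
\begin{itemize}
\item[(R)] {\it Real zeros.} For every $N$,
\begin{equation}
\langle z^{Q_N}\rangle=e^{\gamma(z-1)}\prod_j\left(1-\lambda_j+\lambda_j z\right)\, ,
\qquad \gamma\ge0\, ,\quad 0<\lambda_j\le1\, ,\quad \sum_j\lambda_j<\infty\, ,
\label{product}
\end{equation}
where $\gamma$ and the $\lambda_j$ depend on $N$.
\item[(C)] {\it Concavity.} For every real $s$ and every $N\ge1$, we have
$u_{N+1}(s)+u_{N-1}(s)\le 2u_N(s)$.
\end{itemize}
Under (R), $V_N=\gamma+\sum_j\lambda_j(1-\lambda_j)$. The zeros of $g_N$ are
the points $\epsilon_j+(2l+1)\pi i$ with $l\in\bbZ$, where
\begin{equation}
\epsilon_j=\ln\frac{1-\lambda_j}{\lambda_j}\qquad(\lambda_j<1)\, .
\end{equation}

A polynomial is called stable if it does not vanish when all its variables lie
in the open upper half-plane. The sequence $X_j$ is {\it strongly Rayleigh} if,
for every $N$, the function $\langle z_1^{X_1}\cdots z_N^{X_N}\rangle$ is a
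stable polynomial, or a locally uniform limit on $\bbC^N$ of stable polynomials
with non-negative coefficients \cite{BBL,LV}. This class goes well beyond
determinantal processes. For example, it is preserved by the symmetric
exclusion dynamics \cite{BBL}.

A strongly Rayleigh sequence has both properties. Setting all the variables
equal gives a limit of polynomials with real non-positive zeros, and (R) is
Laguerre's description of such limits \cite{Levin}. To check (C), take a stable
polynomial in $N+1$ variables with non-negative coefficients. Set $z_1=x$,
$z_{N+1}=y$, and all the other variables equal to $z=e^s$. By Hurwitz's theorem
the resulting polynomial $p(x,y)$ is stable. If $\I y>0$, its zeros in $x$ lie
in the closed lower half-plane, so $\I\partial_x\ln p\le0$ for real $x$ wherever
$p\ne0$. Since $\partial_x\ln p$ is real for $x,y>0$, we get
$\partial_y\partial_x\ln p\le0$ there. Integrating both variables from $1$ to
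$z$ gives
\begin{equation}
p(z,z)\,p(1,1)\le p(z,1)\,p(1,z)\, .
\end{equation}
This inequality passes to limits, and by stationarity it is (C). The last step
also shows that (C) holds whenever distinct cells are non-positively correlated
in every external field.

By a {\it free-fermion state} we mean a translation-invariant,
number-conserving Gaussian state with $q$ orbitals per cell. It is specified by
a measurable Hermitian $q\times q$ matrix $f(k)$ with $0\le f(k)\le 1$. We
assume no smoothness, and the state may be mixed. For a matrix or scalar
function $w$, let $T_N(w)$ be the (block) Toeplitz matrix with entries
$\int_{-\pi}^{\pi} e^{i(j-l)k}w(k)\,dk/2\pi$, $1\le j,l\le N$. Then \cite{IAC}
\begin{equation}
\langle z^{Q_N}\rangle=\det\left[1+(z-1)T_N(f)\right]\, ,\qquad
\rho=\int_{-\pi}^{\pi}\frac{dk}{2\pi}\,\tr f(k)\, .
\label{free}
\end{equation}
We allow $q=\infty$ if $\rho<\infty$, which includes fermions on a continuous
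line in a periodic potential. The $\lambda_j$ are now the nonzero eigenvalues
of $T_N(f)$, and the $\epsilon_j$ form the single-particle entanglement
spectrum.

Free-fermion states are strongly Rayleigh \cite{BBL}; for property (R), see also
Ref.~\onlinecite{AI}. Indeed, write $T=T_N(f)$ and let $\Pi_j$ project on the
cell $j$. The multivariate generating function is
$\det(1-T+\sum_j z_jT^{1/2}\Pi_jT^{1/2})$. If all $\I z_j>0$, taking the
imaginary part of the quadratic form shows that a null vector of this matrix is
annihilated by $T$, and hence vanishes.

The Fermi sea is the case in which $q=1$ and $f$ is the indicator function of
$|k|<k_F$. As in Ref.~\onlinecite{IAC}, we denote its counting function by
$D_N(\kappa,k_F)$, and the double-scaling limit by
$\chi(\kappa,x)=\lim_{N\to\infty}D_N(\kappa,x/N)$. We write $u^F_N(s,\rho)$ for
the function $u_N(s)$ of the Fermi sea with $k_F=\pi(\rho-\lfloor\rho\rfloor)$.
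It is continuous and periodic in $\rho$, and it vanishes at integer $\rho$.

\section{Main results}
\label{sec:results}

Our principal result turns the asymptotic formula (\ref{FH}) into a general
bound.

\medskip\noindent
{\bf Theorem 1.} {\it Let $X_j$ be a stationary sequence with
$\rho\notin\bbZ$ that satisfies (R) and (C), for example a strongly Rayleigh
one. Then, as $N\to\infty$,
\begin{eqnarray}
V_N &\ge& \left(\frac{1}{\pi^2}-o(1)\right)\ln N\, ,
\label{main-variance}\\
u_N(s) &\ge& \left(\frac{s^2}{2\pi^2}-o(1)\right)\ln N
\qquad\mbox{for fixed real $s$}\, ,
\label{main-real}\\
|\chi_N(\kappa)| &\le& N^{-2\kappa^2+o(1)}
\qquad\mbox{for fixed real $\kappa$ with $|\kappa|\le1/2$}\, .
\label{main-kappa}
\end{eqnarray}
Moreover, along any sequence of values of $N$ on which $V_N=O(\ln N)$, and for
all $a<a'$,
\begin{equation}
\liminf\,\frac{\#\{j:\ a<\epsilon_j<a'\}}{\ln N}\ \ge\ \frac{a'-a}{\pi^2}\, .
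\label{main-zeros}
\end{equation}}

The Fermi sea attains all four bounds. For the first three this follows from
the Fisher--Hartwig formula, and the right-hand side of Eq.~(\ref{main-zeros})
is the Landau--Widom density of eigenvalues \cite{LW}.

The assumption $\rho\notin\bbZ$ is needed, as a filled band shows. So is (C).
If $\theta$ is uniform on $[0,1)$, then
$X_j=\lfloor j\rho+\theta\rfloor-\lfloor (j-1)\rho+\theta\rfloor$ is stationary
and satisfies (R), but $V_N\le1/4$.

On a continuous line the condition on $\rho$ disappears. Consider a stationary
point process of finite positive density whose counts in disjoint intervals are
strongly Rayleigh, and choose the cells so that $\rho=1/2$. An incomplete cell
changes the standard deviation of the count by $O(1)$. Hence the variance on a
segment of length $L$ is at least $(\pi^{-2}-o(1))\ln L$, the value for the
sine process.

For bounded occupation numbers, an averaged form of Eq.~(\ref{main-real}) holds
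with no assumption on the zeros. Define
\begin{equation}
d\omega(s)=\frac{ds}{4\pi\cosh(s/4)}\, ,\qquad U_N=\int u_N(s)\,d\omega(s)\, .
\label{omega}
\end{equation}
The measure $\omega$ has total mass one and second moment $4\pi^2$.

\medskip\noindent
{\bf Theorem 2.} {\it Let $X_j$ be a stationary sequence with
$\rho\notin\bbZ$ and $X_j\le q<\infty$ that satisfies (C). Then, for $N\ge8$,
\begin{equation}
U_N+2\ln(1+U_N)\ \ge\ 2\ln\left(N\sin^2\pi\rho\right)-2\pi q-2\, .
\label{main-average}
\end{equation}
In particular, if $u_N(s)\le\sigma_N^2s^2/2$ for all real $s$, then
$\pi^2\sigma_N^2\ge\ln N-\ln\ln N-O(1)$.}

\medskip
For free fermions, the comparison with the Fermi sea holds at every $N$.

\medskip\noindent
{\bf Theorem 3.} {\it For every free-fermion state with $q\le\infty$ orbitals
per cell and finite filling $\rho$, every $N\ge1$, and every real $s$,
\begin{equation}
u_N(s)\ \ge\ u_N^F(s,\rho)\, .
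\label{main-exact}
\end{equation}
Consequently, the variance $V_N$ and the von Neumann entropy $S_N$ of $N$
consecutive cells are at least those of the Fermi sea with
$k_F=\pi(\rho-\lfloor\rho\rfloor)$.}

\medskip
For non-integer $\rho$, the entropy of that Fermi sea grows as $\frac13\ln N$
\cite{JK}. For pure states, Theorem 3 is thus an optimal
Lieb--Schultz--Mattis bound on free-fermion entanglement.

The theorem also gives the function studied in Ref.~\onlinecite{IAC} an
extremal meaning. Take a number-conserving Gaussian state on a continuous line,
of finite density and invariant under all translations, with any number of
internal states. Let $Q$ be the number of particles on a segment, and put
$x=\pi\langle Q\rangle$. Dividing the segment into $N$ cells gives
$\rho=x/\pi N$. Letting $N\to\infty$ in Eq.~(\ref{main-exact}), we obtain
\begin{equation}
\langle e^{2\pi i\kappa Q}\rangle\ \ge\ \chi(\kappa,x)
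\qquad\mbox{for all imaginary $\kappa$}\, .
\end{equation}

Theorems 1, 2, and 3 are proved in Sections~\ref{sec:zeros}, \ref{sec:branch},
and \ref{sec:bands}, respectively.

\section{Derivation using the switching of branches}
\label{sec:zeros}

We first record what concavity gives on the real axis. Put
\begin{equation}
\delta_m=u_{m+1}-u_m\, ,\qquad \Delta_m=\delta_m-\delta_{m-1}\, .
\end{equation}
For real $s$ we have $u_0=0$, and $u_m\ge0$ by Jensen's inequality. By (C), the
$\delta_m$ are non-increasing in $m$. They are non-negative, since otherwise
$u_m$ would tend to $-\infty$. Therefore, for $n\ge1$,
\begin{equation}
0\le\delta_m(s)\le\frac{u_n(s)}{n}\quad(m\ge n)\, ,\qquad
\sum_{m>n}|\Delta_m(s)|\le\frac{u_n(s)}{n}\, .
\label{concave}
\end{equation}
Since $V_m=\lim_{s\to0}2u_m(s)/s^2$, we also have $V_m\le (m/n)V_n$ for $m\ge n$.

Next, property (R) continues $u_N$ analytically to the strip $|\tau|<\pi$:
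\begin{equation}
u_N(t)=\gamma(e^t-1-t)+\sum_j\ell(\lambda_j,t)\, ,\qquad
\ell(\lambda,t)=\ln(1-\lambda+\lambda e^t)-\lambda t\, .
\label{u-sum}
\end{equation}
With $\lambda=1/(1+e^\epsilon)$,
\begin{equation}
\partial_t^2\ell=\frac{\lambda(1-\lambda)e^t}{(1-\lambda+\lambda e^t)^2}
=\frac{1}{4\cosh^2[(t-\epsilon)/2]}\, .
\label{ell-second}
\end{equation}
Multiplying $1-\lambda+\lambda e^t$ by $e^{-i\tau/2}$ and taking the real part
shows that its modulus is at least $\min(1,e^s)\cos(\tau/2)$. Hence
$|u_N''(t)|\le V_Ne^{|s|}(1-|\tau|/\pi)^{-2}$. We insert this in Taylor's
formula $u_N(t)=t^2\int_0^1(1-\theta)u_N''(\theta t)\,d\theta$ and use
$(1-\theta|\tau|/\pi)^2\ge(1-\theta)^{3/2}(1-|\tau|/\pi)^{1/2}$. The result is
\begin{equation}
|u_N(t)|\le 2V_N\,|t|^2e^{|s|}\left(1-|\tau|/\pi\right)^{-1/2}\, ,
\qquad |\tau|<\pi\, .
\label{strip}
\end{equation}

We now prove Eq.~(\ref{main-zeros}). Let $N\to\infty$ along a sequence on which
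$V_N=O(\ln N)$. Below, $C$ denotes constants independent of $N$.

\medskip\noindent
{\it Step 1: choice of a nearby length.}
Let $\|h\|=\int|h(s)|e^{-s^2}ds$. By Eq.~(\ref{strip}), $\|u_N\|\le C\ln N$. By
the second inequality in (\ref{concave}), there is an integer $M$ with
$N<M\le N+\lceil N/\ln N\rceil$ such that $\|\Delta_M\|\le N^{-2}\|u_N\|\ln N$.
Using also the first inequality, we get
\begin{equation}
\|\Delta_M\|\le N^{-2+o(1)}\, ,\qquad
\|\delta_M\|,\ \|\delta_{M-1}\|\le N^{-1+o(1)}\, ,\qquad
\|u_M-u_N\|\le C\, .
\label{real-small}
\end{equation}
In addition, $V_m\le C\ln N$ for $N\le m\le M+1$.

\medskip\noindent
{\it Step 2: continuation into the strip.}
Let $h$ be any of the four functions in Eq.~(\ref{real-small}), and fix
$0<b<\pi$. By Eq.~(\ref{strip}), $h(t)e^{-t^2}$ is analytic and bounded by
$C\ln N$ in the strip $0\le\tau\le b$. At an interior point,
$\ln|h(t)e^{-t^2}|$ is therefore at most its average over the boundary with
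respect to harmonic measure. This measure gives mass $1-\tau/b$ to the real
axis, where it has a bounded density. Applying Jensen's inequality to that part
of the average gives
\begin{equation}
|h(t)|\le C\,\|h\|^{1-\tau/b}\,(\ln N)^{\tau/b}\, ,\qquad 0<\tau<b\, ,
\end{equation}
where $C$ depends on $t$ and $b$. Negative $\tau$ is covered by complex
conjugation. Since $b$ may be taken arbitrarily close to $\pi$, for every fixed
$t$ with $0<|\tau|<\pi$ we have
\begin{equation}
|\Delta_M(t)|+|\delta_M(t)|^2+|\delta_{M-1}(t)|^2\le N^{-2(1-|\tau|/\pi)+o(1)}\, ,
\qquad u_M(t)-u_N(t)=o(\ln N)\, .
\label{complex-small}
\end{equation}

\medskip\noindent
{\it Step 3: isolating the next branch.}
Consider the meromorphic function
\begin{equation}
\Phi_N(t)=\frac{g_{M+1}(t)-2g_M(t)+g_{M-1}(t)}{g_N(t)}\, .
\label{Phi}
\end{equation}
The second difference suppresses the branch that dominates for $|\tau|<\pi$.
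In that strip,
\begin{equation}
\Phi_N=e^{u_M-u_N}\left(e^{\delta_M}+e^{-\delta_{M-1}}-2\right)\, ,
\end{equation}
and for fixed $t$ with $0<\tau<\pi$ the bracket equals
$\Delta_M+O(|\delta_M|^2+|\delta_{M-1}|^2)$. Thus
\begin{equation}
\limsup\frac{\ln|\Phi_N(t)|}{\ln N}\le-\frac{2}{\pi}(\pi-\tau)\, ,
\qquad 0<\tau<\pi\, .
\label{below}
\end{equation}
The next branch is not suppressed. For $-\pi<\tau<0$, Eq.~(\ref{periodicity})
gives
\begin{equation}
|\Phi_N(t+2\pi i)|=\left|e^{u_M(t)-u_N(t)}\right|\,
\left|e^{-2\pi i\rho+\delta_M(t)}+e^{2\pi i\rho-\delta_{M-1}(t)}-2\right|\, .
\end{equation}
By Eq.~(\ref{complex-small}), the last factor tends to $4\sin^2\pi\rho$, which is
nonzero because $\rho\notin\bbZ$. Hence
\begin{equation}
\lim\frac{\ln|\Phi_N(t)|}{\ln N}=0\, ,\qquad \pi<\tau<2\pi\, .
\label{above}
\end{equation}
Finally, each $|g_m|$ has period $2\pi i$. Equation (\ref{strip}) therefore gives,
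on compact subsets of $0<\tau<2\pi$,
\begin{equation}
\frac{\ln|\Phi_N(t)|}{\ln N}\le C\,|\tau-\pi|^{-1/2}\, .
\label{dominate}
\end{equation}

\medskip\noindent
{\it Step 4: counting the zeros.}
Equations (\ref{below}) and (\ref{above}) show that $\ln|\Phi_N|$ bends
downward at the switching line $\tau=\pi$. Since the numerator in
Eq.~(\ref{Phi}) is entire, the bend must come from zeros of $g_N$.

To make this precise, fix a real $s$ and $0<y<r<1$. Consider the circle of
radius $r$ centered at $t_0=s+i(\pi+y)$. Jensen's formula for $g_N$ and the
sub-mean-value inequality for the logarithm of the modulus of the numerator give
\begin{equation}
\sum_j\ln^+\frac{r}{|t_0-\epsilon_j-i\pi|}\ \ge\
\ln|\Phi_N(t_0)|-\int_0^{2\pi}\frac{d\theta}{2\pi}\,
\ln|\Phi_N(t_0+re^{i\theta})|\, .
\end{equation}
The circle crosses the line $\tau=\pi$ transversally, so the bound
(\ref{dominate}) is integrable on it. We divide by $\ln N$ and apply Fatou's
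lemma together with Eqs.~(\ref{below}) and (\ref{above}). Since
$|t_0-\epsilon_j-i\pi|\ge|s-\epsilon_j|$, we find
\begin{equation}
\liminf\frac{1}{\ln N}\sum_j\ln^+\frac{r}{|s-\epsilon_j|}\ \ge\
\frac{2}{\pi}\int_0^{2\pi}\frac{d\theta}{2\pi}\,\max(r\sin\theta-y,\,0)\, .
\end{equation}
The left-hand side does not depend on $y$, and the right-hand side tends to
$2r/\pi^2$ as $y\to0$.

We now take $2r<a'-a$, integrate over $a+r<s<a'-r$, and use Fatou's lemma
again. Only the $\epsilon_j$ in $(a,a')$ contribute, and each contributes at
most $\int\ln^+(r/|s|)\,ds=2r$. Therefore
\begin{equation}
2r\,\liminf\frac{\#\{j:\ a<\epsilon_j<a'\}}{\ln N}\ \ge\
\frac{2r}{\pi^2}\,(a'-a-2r)\, .
\end{equation}
Dividing by $2r$ and letting $r\to0$ proves Eq.~(\ref{main-zeros}).

\medskip\noindent
{\it Step 5: the remaining bounds.}
Let $Y_N$ be one of the quantities $V_N$, $u_N(s)$ with real $s\ne0$, or
$-\ln|\chi_N(\kappa)|$ with real $0<|\kappa|<1/2$. In each case $Y_N\ge cV_N$
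with a constant $c>0$. For $u_N$ this follows from Eq.~(\ref{ell-second}), which
gives $u_N''(s)\ge e^{-|s|}V_N$. For the third quantity,
\begin{equation}
-\ln|\chi_N(\kappa)|=2\gamma\sin^2\pi\kappa
-\frac12\sum_j\ln\left[1-4\lambda_j(1-\lambda_j)\sin^2\pi\kappa\right]
\ \ge\ 2V_N\sin^2\pi\kappa\, .
\label{modulus}
\end{equation}
If a claimed bound failed along some sequence of values of $N$, we would thus
have $V_N=O(\ln N)$ along that sequence, and Eq.~(\ref{main-zeros}) would apply.

Now $Y_N\ge\sum_j\varphi(\epsilon_j)$, where $\varphi(\epsilon)$ equals
$\lambda(1-\lambda)$, $\ell(\lambda,s)$, or $-\R\ell(\lambda,2\pi i\kappa)$,
respectively. Each $\varphi$ is continuous and non-negative. Approximating it
from below by step functions, we obtain from Eq.~(\ref{main-zeros})
\begin{equation}
\liminf\frac{Y_N}{\ln N}\ \ge\ \frac{1}{\pi^2}\int_{-\infty}^{\infty}
\varphi(\epsilon)\,d\epsilon\, .
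\end{equation}
For $|\tau|<\pi$, the expression (\ref{ell-second}) has integral one over
$\epsilon$, so that $\int\ell(\lambda,t)\,d\epsilon=t^2/2$. The three integrals
are therefore $1$, $s^2/2$, and $2\pi^2\kappa^2$, which contradicts the assumed
failure. The cases $s=0$ and $\kappa=0$ are trivial. The endpoints
$\kappa=\pm1/2$ follow because $|\chi_N(\kappa)|$ is non-increasing in
$|\kappa|$ on $[0,1/2]$, by Eq.~(\ref{modulus}). Theorem 1 is proved.

\section{Derivation without information on the zeros}
\label{sec:branch}

For any stationary sequence with $X_j\le q<\infty$, periodicity alone gives a
lower bound on the neighboring branch. Let $F(t)=\sum_mc_mg_m(t)$ be a finite
sum with real coefficients. Then $F(0)=\sum_mc_m$, and $\ln|F|$ is subharmonic
and at most $C(1+|s|)$. Hence $\ln|F(0)|$ does not exceed the average of
$\ln|F|$ over the boundary of the strip $|\tau|<2\pi$ with respect to harmonic
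measure. Seen from the origin, this measure is $\omega/2$ on each boundary line,
with $\omega$ given by Eq.~(\ref{omega}). Using Eq.~(\ref{periodicity}), we obtain
\begin{equation}
\int\ln\Big|\sum_mc_m\,e^{2\pi i\rho m}g_m(s)\Big|\,d\omega(s)\ \ge\
\ln\Big|\sum_mc_m\Big|\, .
\label{branch}
\end{equation}
If $c_m$ is a smooth window of total weight one, the sum on the left is the
component of $g_m(s)$ that oscillates in $m$ with the wave vector $2\pi\rho$.
Equation (\ref{branch}) says that its geometric mean is at least one.

To prove Theorem 2, we show that (C) makes this component small compared with
$g_N$. Put $\zeta=e^{2\pi i\rho}$, $n=\lfloor N/2\rfloor$, and define the $c_m$ by
\begin{equation}
\sum_mc_mx^m=x^{M-2}(x-\zeta)^2(x-\bar\zeta)^2\, ,\qquad n+2\le M\le N-1\, .
\end{equation}
For $N\ge8$ there are at least $N/4$ such values of $M$. We have
$\sum_mc_m=16\sin^4\pi\rho$ and
$\sum_mc_m\zeta^mx^m=\zeta^Mx^{M-2}(x-1)^2(\zeta x-\bar\zeta)^2$. Therefore
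\begin{equation}
\Big|\sum_mc_m\zeta^mg_m\Big|\ \le\
2\sum_{m=M-1}^{M+1}\left|g_{m+1}-2g_m+g_{m-1}\right|\, .
\label{filter}
\end{equation}

Fix a real $s$ and put $v=3u_N(s)/N$, so that $u_n/n\le v$. For $n<m\le N$,
Eq.~(\ref{concave}) shows that $\delta_m$ and $\delta_{m-1}$ lie between $0$ and
$v$. They are also at most $u_1(s)\le q|s|$, and $g_m\le g_N$. Using
$|e^x-1-x|\le x^2e^{|x|}/2$, we get
\begin{equation}
\left|g_{m+1}-2g_m+g_{m-1}\right|\le g_N\,e^{q|s|}\left(|\Delta_m|+v^2\right)\, .
\end{equation}
Since $\sum_{m>n}|\Delta_m|\le v$, the average over $M$ of the right-hand side
of Eq.~(\ref{filter}) is at most
\begin{equation}
6\,g_N\,e^{q|s|}\left(\frac{4v}{N}+v^2\right)\ \le\
54\,g_N\,e^{q|s|}\,\frac{(1+u_N)^2}{N^2}\, .
\end{equation}

We now average Eq.~(\ref{branch}) over $M$ and use the concavity of the
logarithm, first for that average and then for the integral of $\ln(1+u_N)$.
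Since $\int|s|\,d\omega\le2\pi$, the result is
\begin{equation}
\ln(16\sin^4\pi\rho)\ \le\ \ln54+U_N+2\pi q+2\ln(1+U_N)-2\ln N\, .
\end{equation}
This implies Eq.~(\ref{main-average}), because $\ln(54/16)<2$. The last
assertion of Theorem 2 follows from $U_N\le2\pi^2\sigma_N^2$.

\section{Exact comparison for free fermions}
\label{sec:bands}

Fix $z=e^s$ and assume first that $q<\infty$. By Eq.~(\ref{free}),
\begin{equation}
u_N(s)=\ln\det T_N(w)-\rho Ns\, ,\qquad w=1+(z-1)f\, .
\end{equation}
The matrix $w(k)$ lies between $\min(1,z)$ and $\max(1,z)$. We decrease $u_N$
in three steps, using throughout that the map $w\mapsto T_N(w)$ preserves the
order of Hermitian matrices.

\medskip\noindent
{\it Step 1: decoupling the bands.}
Let $w_1(k)\ge\ldots\ge w_q(k)$ be the eigenvalues of $w(k)$, and put
$L_a=\ln\det T_N(w_a)$. We claim that
\begin{equation}
\ln\det T_N(w)\ \ge\ \sum_{a=1}^qL_a\, .
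\label{decouple}
\end{equation}
For $N=1$ this is a form of Fiedler's inequality \cite{Fiedler}.

Set $w_{q+1}=0$ and $\eta_a=w_a-w_{a+1}\ge0$. Then $w=\sum_a\eta_aP_a$, where
$P_a(k)$ is the spectral projector for the $a$ largest eigenvalues. Where
$\eta_a=0$, we take $P_a$ to be any fixed projector of rank $a$. We start from
the scalar term $\eta_qP_q=w_q\mathbf{1}$, for which $\ln\det T_N=qL_q$, and add
the other terms in the order $a=q-1,\ldots,1$. While the term $a$ is being
added, the symbol is
\begin{equation}
W_\theta=\theta\eta_aP_a+\sum_{c>a}\eta_cP_c\ \le\
(w_{a+1}+\theta\eta_a)\,\mathbf{1}\, ,\qquad 0\le\theta\le1\, .
\end{equation}
Inversion reverses the order of positive matrices, and $T_N(\eta_aP_a)\ge0$.
Since $\tr P_a=a$, we find
\begin{eqnarray}
\frac{d}{d\theta}\ln\det T_N(W_\theta)
&=&\tr\left[T_N(W_\theta)^{-1}\,T_N(\eta_aP_a)\right] \nonumber\\
&\ge&\tr\left[\left(T_N(w_{a+1}+\theta\eta_a)^{-1}\otimes\mathbf{1}\right)
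T_N(\eta_aP_a)\right]
=a\,\frac{d}{d\theta}\ln\det T_N(w_{a+1}+\theta\eta_a)\, .
\end{eqnarray}
Integrating over $\theta$ and summing over $a$ gives
$\ln\det T_N(w)\ge qL_q+\sum_{a<q}a(L_a-L_{a+1})$, which is
Eq.~(\ref{decouple}).

Each $w_a$ has the form $1+(z-1)f_a$, where $f_a$ is a scalar function with
$0\le f_a\le1$. The mean values $\rho_a$ of these functions add up to $\rho$.

\medskip\noindent
{\it Step 2: replacing each band by a Fermi sea.}
We show that
\begin{equation}
L_a-\rho_aNs\ \ge\ u_N^F(s,\rho_a)\, .
\label{one-band}
\end{equation}
This step adapts the classical subordination method \cite{Rogosinski}, in the
form given by Aleksandrov--Clark measures \cite{CMR}. The cases $\rho_a=0$ and
$\rho_a=1$ are trivial, so let $0<\rho_a<1$.

Regard the symbols as functions of $\zeta=e^{ik}$, and let $\mu$ be the
normalized arc length on the unit circle. Let $f_*$ be the indicator function
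of $|k|<\pi\rho_a$, and put $w_*=1+(z-1)f_*$. For $|x|<1$ define
\begin{equation}
H(x)=\int\frac{\zeta+x}{\zeta-x}\,f_a(\zeta)\,d\mu(\zeta)\, ,\qquad
H_*(x)=\int\frac{\zeta+x}{\zeta-x}\,f_*(\zeta)\,d\mu(\zeta)
=\rho_a+\frac{1}{i\pi}\ln\frac{1-xe^{-i\pi\rho_a}}{1-xe^{i\pi\rho_a}}\, .
\end{equation}
The function $H_*$ maps the unit disk conformally onto the vertical strip with
real parts between $0$ and $1$. The function $H$ takes values in that strip, and
$H(0)=H_*(0)$. Thus $H=H_*\circ B$, where $B$ is an analytic map of the disk
into itself with $B(0)=0$. For each $\xi$ on the circle, the Herglotz
representation gives a probability measure $\nu_\xi$ such that
\begin{equation}
\int\frac{\zeta+x}{\zeta-x}\,d\nu_\xi(\zeta)=\frac{\xi+B(x)}{\xi-B(x)}\, .
\label{Clark}
\end{equation}
Two facts follow from this identity.
\begin{itemize}
\item
For $j\ge1$, comparing the coefficients of $x^j$ and conjugating shows that
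$\int\zeta^jd\nu_\xi$ is a polynomial in $\xi$ of degree at most $j$, with no
constant term. Hence, if $p$ is a polynomial of degree at most $n$ with
$p(0)=1$, then so is $\tilde p(\xi)=\int p\,d\nu_\xi$.
\item
Integrating the right-hand side of Eq.~(\ref{Clark}) against
$w_*(\xi)\,d\mu(\xi)$ gives $1+(z-1)H(x)$. Hence the measures
$\int\nu_\xi\,w_*(\xi)\,d\mu(\xi)$ and $w_a\,d\mu$ have the same Fourier
coefficients.
\end{itemize}
By the Cauchy--Schwarz inequality,
\begin{equation}
\int|p|^2w_a\,d\mu=\int\left(\int|p|^2d\nu_\xi\right)w_*(\xi)\,d\mu(\xi)
\ \ge\ \int|\tilde p|^2w_*\,d\mu\, .
\end{equation}
For a positive scalar symbol $W$, the standard formula for a ratio of Gram
determinants reads
\begin{equation}
\frac{\det T_{n+1}(W)}{\det T_n(W)}
=\min\left\{\int|p|^2W\,d\mu:\ \deg p\le n,\ p(0)=1\right\}\, ,
\qquad \det T_0=1\, .
\end{equation}
This ratio is therefore at least as large for $w_a$ as for $w_*$. Taking the
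product over $n=0,\ldots,N-1$ proves Eq.~(\ref{one-band}).

\medskip\noindent
{\it Step 3: merging the Fermi seas.}
It remains to prove that
\begin{equation}
u^F_N(s,\rho'+\rho'')\ \le\ u^F_N(s,\rho')+u^F_N(s,\rho'')\, .
\label{merge}
\end{equation}
By periodicity we may assume that $\rho'$ and $\rho''$ lie in $[0,1]$. Rotating
an arc conjugates the Toeplitz matrix of its indicator function by a diagonal
unitary matrix, so the position of each arc is irrelevant.

Suppose first that $\rho'+\rho''\le1$. Place the two arcs next to each other,
let $A_1$ and $A_2$ be their Toeplitz matrices, and put $y=z-1>-1$. Then
$A_1,A_2\ge0$ and $A_1+A_2\le1$. Since $y(1+yA_1)^{-1}\le y$ for either sign of
$y$,
\begin{equation}
\frac{\det[1+y(A_1+A_2)]}{\det(1+yA_1)}
=\det\left[1+A_2^{1/2}\,y(1+yA_1)^{-1}A_2^{1/2}\right]\ \le\ \det(1+yA_2)\, ,
\end{equation}
all the matrices under the determinants being positive. This is
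Eq.~(\ref{merge}). If $\rho'+\rho''>1$, we apply the case just proved to
$1-\rho'$ and $1-\rho''$, and use the particle--hole symmetry
$u_N^F(s,\rho)=u_N^F(-s,1-\rho)$.

\medskip
Combining Eqs.~(\ref{decouple}), (\ref{one-band}), and (\ref{merge}), we obtain
\begin{equation}
u_N(s)\ \ge\ \sum_{a=1}^q u_N^F(s,\rho_a)\ \ge\ u_N^F(s,\rho)\, .
\end{equation}
If $q=\infty$, we compress $f$ to the first $q'$ orbitals and let
$q'\to\infty$. The compressions of the trace-class operator $T_N(f)$ converge to
it in trace norm, so both the determinants and the fillings converge. This
proves Eq.~(\ref{main-exact}) in all cases.

The bound on the variance follows by expanding Eq.~(\ref{main-exact}) at $s=0$.
For the entropy we use the identity
\begin{equation}
-\lambda\ln\lambda-(1-\lambda)\ln(1-\lambda)
=\int_{-\infty}^{\infty}\frac{\ell(\lambda,s)}{4\sinh^2(s/2)}\,ds\, .
\end{equation}
Both sides are continuous on $[0,1]$, vanish at the endpoints, and have the
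second derivative $-1/[\lambda(1-\lambda)]$. Summing over the $\lambda_j$ gives
a version of the Klich--Levitov formula \cite{KL},
\begin{equation}
S_N=\int_{-\infty}^{\infty}\frac{u_N(s)}{4\sinh^2(s/2)}\,ds\, .
\end{equation}
The weight is positive, so Eq.~(\ref{main-exact}) implies the bound on $S_N$.
Theorem 3 is proved.

\section{Summary and discussion}
\label{sec:summary}

We have shown that the Fisher--Hartwig exponent $2\kappa^2$ and the coefficient
$1/\pi^2$ of the variance are extremal values among stationary strongly
Rayleigh chains at non-integer filling. The derivation explains the constant.
Concavity in the length limits the relative amplitude of the neighboring branch
to about $N^{-2}$. The switching line lies at distance $\pi$ from the real $t$
axis, so the logarithm of that amplitude changes at a rate of at least
$(2/\pi)\ln N$. Dividing by $2\pi$ gives the density of zeros $\pi^{-2}\ln N$.

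The branch picture of Ref.~\onlinecite{IAC} thus has consequences outside the
theory of Toeplitz determinants. We neither use nor prove the all-order
periodicity relations conjectured there. Our argument needs only the first
neighboring branch, whose presence follows from Eq.~(\ref{periodicity}).

Two limitations remain. First, for general strongly Rayleigh processes the
comparison with the Fermi sea is asymptotic. We do not know whether the exact
inequality (\ref{main-exact}) extends to them, since its proof relies on the
single-particle symbol $f$. Second, without property (R) we obtain only the
averaged bound (\ref{main-average}). It is open whether concavity alone implies
the sharp bound (\ref{main-variance}) on the variance.

\end{document}
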